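# Affinely Parameterized Internal Models Can Need Factorially Many Parameters for Exact Regulation of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many parameters an adaptive internal model must adjust to regulate an uncertain linear time-varying system exactly. The models considered consist of a finite-dimensional linear filter, independent of the estimates, and a readout whose numerator and denominator are affine in the estimates. Their coefficients are smooth with bounded derivatives, and their adaptation must slow down as regulation is achieved. In this class, $p$ parameters suffice to reject $p$ sinusoids of unknown frequencies. We prove that at least $(p+1)!$ are necessary once the frequencies carry known, arbitrarily small sinusoidal ripples with rationally independent rates. The bound holds for every filter order and every choice of parameterization. A factorial bound also holds for set-point control of a plant with $p$ uncertain poles subject to such ripples. For small ripples and disjoint positive uncertainty intervals, fewer than $(4p)^p$ parameters suffice, so the minimum is $p^{p}\mathrm e^{O(p)}$ in both problems. In the same regime, and with amplitudes in a known compact positive range, a nonlinear readout rejects the sinusoids with $4p$ states.

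## 1 Introduction

An output regulator removes the effect of persistent references and disturbances by reproducing the input that keeps the error at zero. For linear time-invariant systems, the internal model principle [1] determines how large such a regulator must be. Unknown frequencies can be handled by adaptation, with a number of estimates that grows linearly in the number of frequencies [2], [3].

For linear time-varying (LTV) systems, adaptive internal models were developed for periodic coefficients in [4]. Zha and Zhang [5] showed that affine plant uncertainty can already defeat every finite-dimensional linear internal model. In [6], they recovered exact regulation for a large class of systems. Their design starts from a nonmonic differential relation for the ideal input and adapts one weight for each separated term of its coefficients. These weights are products of the physical parameters, so there may be many of them.

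The drawbacks of such overparameterization are well known [7], and there are several reasons to hope that it can be reduced. First, a good parameterization can merge many products. The operator $\prod_{k=1}^p(\mathscr D^2+\mu_k^2)$, with $\mathscr D=d/dt$, contains $2^p$ monomials in $\mu$ but only $p$ unknown coefficients. Second, raising the order of a differential relation can lower the degrees of its coefficients [8]–[10]. Third, a polynomial can have a multiple with fewer separated terms than it has itself [11]. A lower bound must therefore cover all filter orders and all parameterizations at once.

The closest earlier result is that of [5], which in the present terms excludes zero adjustable parameters for certain plants. The obstruction in [12] concerns nonparametric perturbations, and [8]–[10] give upper bounds on degrees in the independent variable. We know of no earlier superpolynomial lower bound for adaptive internal models.

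This paper treats two explicit systems, each with $p$ affinely entering parameters, and obtains three results.

1. Whenever an affine internal model regulates exactly with vanishing adaptation, a differential relation with no more separated terms holds on some time interval. This is a local converse to the realization in [6].
2. For nonzero ripples with rationally independent rates, factorially many parameters are necessary. A model with fewer fails at almost every value of the physical parameter, for every solution that excites all exosystem components.
3. For small ripples and disjoint positive uncertainty intervals, the design of [6] attains the lower bound up to a factor $C^p$. For the oscillator system with amplitudes in a compact positive range, a nonlinear readout of the type in [13] needs only $4p$ states. The two kinds of internal model are thus separated by a factorial gap.

## 2 Preliminaries

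### 2.1 Problem Formulation

Let $\mathcal P\subset\mathbb R^p$ be a product of pairwise disjoint, nondegenerate, compact intervals in $(0,\infty)$. The constant vector $\mu\in\mathcal P$ is unknown. The ripple depth $\epsilon\in\mathbb R$ and the rates $\omega_1,\dots,\omega_p>0$ are known.

The first system has an uncertain plant and a constant reference:

$$
\Sigma_1:\quad \dot w=0,\qquad \dot z_k=-(\mu_k+\epsilon\cos\omega_kt)z_k+\xi,\qquad \dot\xi=u+\sum_{k=1}^p z_k,\qquad e=\xi-w .
$$

The second has a known plant and an uncertain exosystem, with $w_k\in\mathbb C\cong\mathbb R^2$:

$$
\Sigma_2:\quad \dot w_k=\mathrm i(\mu_k+\epsilon\cos\omega_kt)w_k,\qquad \dot\xi=u+\sum_{k=1}^p\operatorname{Re}w_k,\qquad e=\xi .
$$

Both have relative degree one, high-frequency gain one, and a norm-preserving exosystem. The zero dynamics of $\Sigma_1$ are uniformly exponentially stable, and $\Sigma_2$ has none. Both systems therefore satisfy the standing assumption of [6].

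A solution is called *active* if $w\ne0$ in $\Sigma_1$, or if every $w_k\ne0$ in $\Sigma_2$.

**Definition 2.1 (Affine internal model).** An affine internal model of order $\nu$ with $N$ parameters consists of matrices $F(t)\in\mathbb R^{\nu\times\nu}$ and $G(t)\in\mathbb R^{\nu}$, a compact set $\Theta\subset\mathbb R^N$, and maps

$$
d(t,\theta)=d_0(t)+\sum_{l=1}^N\theta_ld_l(t)\in\mathbb R,\qquad
h(t,\theta)=h_0(t)+\sum_{l=1}^N\theta_lh_l(t)\in\mathbb R^{1\times\nu},
$$

with $d\ge d_{\min}>0$ on $[0,\infty)\times\Theta$. These data do not depend on $\mu$. The time functions are smooth, and each of their derivatives, including that of order zero, is bounded.

**Definition 2.2 (Regulated solution).** The model *regulates* a solution of $\Sigma_q$, $q\in\{1,2\}$, if $e(t)\to0$ and there are a bounded, locally absolutely continuous $\zeta$ and a function $\hat\theta:[0,\infty)\to\Theta$ such that

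$$
\dot\zeta=F(t)\zeta+G(t)u+\delta_1,\qquad d(t,\hat\theta)\,u=h(t,\hat\theta)\zeta+\delta_2, \tag{1}
$$

where, as $t\to\infty$,

$$
\delta_1(t)\to0,\qquad \delta_2(t)\to0,\qquad \sup_{0\le s\le1}\|\hat\theta(t+s)-\hat\theta(t)\|\to0. \tag{2}
$$

**Remark 2.1.** The terms $\delta_1,\delta_2$ represent any stabilizer whose action vanishes in steady state. No update law is prescribed, $F$ need not be stable, and $\hat\theta$ need not converge. The last condition in (2) holds for gradient laws driven by $e$ with bounded gains and regressors, with or without projection. Some condition of this kind is needed, since a rapidly varying estimate could carry the whole input. The controller of [6] for relative degree one has $\delta_1=0$ and $\delta_2=-k_0\,d(t,\hat\theta)e$, where $k_0$ is its feedback gain.

Let $N_q^\star$ be the least $N$ for which some affine internal model regulates at least one active solution of $\Sigma_q$ at every $\mu\in\mathcal P$. Our aim is to determine its growth with $p$.

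### 2.2 The Ideal Inputs and Their Modes

The ideal input, which maintains $e\equiv0$, is the output of a linear generator

$$
\dot x_g=A_g(t,\mu)x_g,\qquad u^\star=R_0x_g. \tag{3}
$$

For $\Sigma_1$, take $x_g=(w,z)$, set $\xi=w$, and let $u^\star=-\sum_kz_k$. For $\Sigma_2$, take $x_g=w\in\mathbb R^{2p}$ and $u^\star=-\sum_k\operatorname{Re}w_k$.

The following known result is used only for the upper bounds.

**Proposition 2.1** ([6, Theorem 3.1, Remarks 3.5 and 5.1]). *Suppose that the outputs of (3) satisfy*

$$
\sum_{j=0}^m\Big(a_{j0}(t)+\sum_{l=1}^N\theta_l(\mu)a_{jl}(t)\Big)u^{\star(j)}=0
$$

*up to a term that decays exponentially, uniformly over $\mathcal P$ and bounded initial states. Suppose that the $\theta_l$ are polynomials, the $a_{jl}$ and all their derivatives are bounded, and the coefficient of $u^{\star(m)}$ has a positive lower bound. Then there is an error-feedback controller, built on an affine internal model of order $m(N+1)$ with $N$ parameters, under which every solution with $\hat\theta(0)\in\Theta$ is bounded and regulated.*

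For $q=1$, set $\beta=-\epsilon$ and $S_1=\{1\}$. For $q=2$, set $\beta=\mathrm i\epsilon$ and $S_2=\{1,-1\}$. For $\lambda\in\mathbb C^p$, define the *modes*

$$
y_{k\sigma}(t,\lambda)=\mathrm e^{\sigma\lambda_kt}g_k(t)^\sigma,\qquad g_k(t)=\exp\Big(\frac{\beta}{\omega_k}\sin\omega_kt\Big),\qquad 1\le k\le p,\ \ \sigma\in S_q. \tag{4}
$$

A *steady input* of $\Sigma_2$ at $\mu$ is the ideal input of an active solution. It is a linear combination of the $2p$ modes $y_{k\sigma}(\cdot,\mathrm i\mu)$ in which no coefficient vanishes.

A *steady input* of $\Sigma_1$ at $\mu$ is a nonzero multiple of $v_\mu=\sum_k\pi_k(\cdot,\mu_k)$. Here $\pi_k$ is the periodic solution of $\dot\pi_k=-(\mu_k+\epsilon\cos\omega_kt)\pi_k+1$:

$$
\pi_k(t,\mu_k)=g_k(t)\sum_{n\in\mathbb Z}\frac{\gamma_{kn}\,\mathrm e^{\mathrm in\omega_kt}}{\mu_k+\mathrm in\omega_k}. \tag{5}
$$

The numbers $\gamma_{kn}=(-\mathrm i)^nI_n(\epsilon/\omega_k)$ are the Fourier coefficients of $1/g_k$, with $I_n$ the modified Bessel function. They decay faster than any power of $n$. If $\epsilon\ne0$, none is zero, because all terms in the power series of $I_n(\epsilon/\omega_k)$ have the same sign.

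## 3 From Adaptive Internal Models to Differential Relations

This section converts a regulator into an algebraic object of no greater size. Section 3.1 eliminates the filter. Section 3.2 replaces the unknown parameterization by a polynomial one.

### 3.1 Elimination of the Filter

**Proposition 3.1 (Local converse realization).** *Fix $q$ and an affine internal model. There are a nondegenerate compact interval $I$, an integer $m\le\nu(N+1)$, and a complex vector space $U$ of differential operators of order at most $m$, with smooth coefficients on $I$, such that:*

*(i) $\dim U\le N+1$;*

*(ii) if the model regulates an active solution at $\mu$, then some nonzero $L\in U$ annihilates a steady input at $\mu$ on $I$.*

*Proof.* Choose $t_n\to\infty$ with $\mathrm e^{\mathrm i\omega_kt_n}\to1$ for all $k$. By the Arzelà–Ascoli theorem, we may assume that the translates of $F,G,d_l,h_l$ by $t_n$ converge in $C^\infty[0,1]$. Denote the limits by the same letters. This choice does not involve $\mu$ or any solution.

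Now take a regulated active solution. By (1) and (2), $u$ and $\dot\zeta$ are eventually bounded. Along a further subsequence, the translates of $\hat\theta$ converge uniformly on $[0,1]$ to a constant $\theta\in\Theta$, and those of $\zeta$ converge uniformly to some $\zeta_\infty$. The second equation in (1) then gives uniform convergence of the translates of $u$ to some $u_\infty$. Hence

$$
\dot\zeta_\infty=F\zeta_\infty+Gu_\infty,\qquad \sum_{l=0}^N\theta_l\,(d_lu_\infty-h_l\zeta_\infty)=0,\qquad\theta_0=1. \tag{6}
$$

The function $u_\infty$ is a steady input. For $\Sigma_1$, the convergence $e\to0$ implies $z_k-w\pi_k\to0$. Passing to the limit in the integrated equation for $\xi$ gives $u_\infty=-wv_\mu$. For $\Sigma_2$, extract a subsequence along which $w(t_n)$ converges. The moduli $|w_k|$ are constant, so the limiting exosystem solution is active, and the same argument applies.

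Let $\Phi$ be a fundamental matrix of $F$. Then $\eta=\Phi^{-1}\zeta_\infty$ satisfies $\dot\eta=\Phi^{-1}Gu_\infty$.

We construct a monic operator $Q$ that annihilates the $\nu(N+1)$ entries of the rows $h_l\Phi$. Start with $Q=1$ and $I=[0,1]$, and treat the entries $f$ in turn. If $Qf\equiv0$ on $I$, change nothing. Otherwise shrink $I$ so that $Qf$ has no zero on it, and replace $Q$ by

$$
\big(\mathscr D-(Qf)'/(Qf)\big)\,Q .
$$

The final operator has order $m\le\nu(N+1)$. Both $Q$ and $I$ depend only on the limiting coefficients.

By Leibniz's rule, $Q[h_l\Phi\eta]$ involves only $\dot\eta,\dots,\eta^{(m)}$. It therefore equals $M_lu_\infty$ for a fixed operator $M_l$ of order less than $m$, with $M_l=0$ if $m=0$. Set

$$
L_l=Q\circ d_l-M_l,\qquad U=\operatorname{span}_{\mathbb C}\{L_0,\dots,L_N\}.
$$

Applying $Q$ to the second equation in (6) shows that $\sum_l\theta_lL_l$ annihilates $u_\infty$. This operator is nonzero, because its coefficient of $\mathscr D^m$ is $d(t,\theta)\ge d_{\min}$. ∎

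### 3.2 Reduction to a Polynomial Parameterization

The operator just obtained may depend on the solution, and it may depend discontinuously on $\mu$. The next result removes both difficulties.

**Definition 3.1 (Supporting space).** A finite-dimensional space $V\subset\mathbb C[\lambda_1,\dots,\lambda_p]$ *supports a relation of order $m$* if, for each $t$ in some nondegenerate interval, there is a nonzero $(f_0,\dots,f_m)\in V^{m+1}$ with

$$
\sum_{j=0}^mf_j(\lambda)\,\partial_t^jy_{k\sigma}(t,\lambda)=0\qquad\text{for all }\lambda,\ k,\ \sigma. \tag{7}
$$

**Proposition 3.2.** *Let $\epsilon\ne0$. Suppose that the set of $\mu$ at which the model regulates an active solution is not Lebesgue null. Then some $V$ with $\dim V\le N+1$ supports a relation of order $m\le\nu(N+1)$.*

*Proof.* Take $I,m,U$ from Proposition 3.1, and fix a basis $L^1,\dots,L^s$ of $U$. Let $E$ be the finite-dimensional space spanned by the products of a coefficient of some $L^a$ with a derivative, of order at most $m$, of some $g_k^\sigma$. For $L\in U$,

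$$
Ly_{k\sigma}(\cdot,\lambda)=\mathrm e^{\sigma\lambda_kt}\,T_{k\sigma}(\lambda)L,
$$

where $T_{k\sigma}(\lambda):U\to E$ is linear and depends polynomially on $\lambda$. Stack these maps into $T(\lambda)$. We first show that $T(\lambda)$ has a nontrivial kernel on a Zariski dense set.

Call $\chi\in\mathbb R^p$ *separating* if the sum of the spaces $\mathrm e^{\mathrm i\sigma\chi_kt}E$, over all $k$ and $\sigma$, is direct. Multiply an $L^2(I)$-orthonormal basis of $E$ by each of these exponentials, and form the Gram matrix of all resulting functions. By the Riemann–Lebesgue lemma, there is a number $R$ such that this matrix is invertible whenever the numbers $\sigma\chi_k$ are pairwise at least $R$ apart. Its determinant is real analytic in $\chi$, so almost every $\chi$ is separating.

If $\chi$ is separating and $L\in U$ annihilates a combination of the modes $y_{k\sigma}(\cdot,\mathrm i\chi)$ with no zero coefficient, then $L$ annihilates each mode. In other words, $T(\mathrm i\chi)L=0$.

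For $\Sigma_2$, it follows that $T(\mathrm i\mu)$ has a nontrivial kernel on a nonnull set of real $\mu$. Such a set is Zariski dense.

For $\Sigma_1$, the functions $L^1v_\mu,\dots,L^sv_\mu$ are linearly dependent on a nonnull set of $\mu$. Dependence means that

$$
\det\big[(L^av_\mu)(t_b)\big]_{a,b=1}^s=0\qquad\text{for all }t_1,\dots,t_s\in I.
$$

By (5), these determinants are holomorphic on the connected set $\prod_k(\mathbb C\setminus\mathrm i\omega_k\mathbb Z)$. They therefore vanish throughout it. Fix integers $n_k$, put $\chi_k=n_k\omega_k$, and take $\mu_k=\tau-\mathrm i\chi_k$. As $\tau\downarrow0$,

$$
\tau v_\mu\longrightarrow\sum_k\gamma_{kn_k}\,y_{k1}(\cdot,\mathrm i\chi)\qquad\text{in }C^m(I).
$$

The determinants vanish for this limit too, so a nonzero element of $U$ annihilates it. Since $\gamma_{kn_k}\ne0$, the map $T(\mathrm i\chi)$ has a nontrivial kernel whenever the $n_k\omega_k$ are pairwise at least $R$ apart. These points contain product grids with arbitrarily many points on each side, so they are Zariski dense.

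In both cases, all $s\times s$ minors of $T(\lambda)$ vanish identically. Take a nonzero kernel vector over $\mathbb C(\lambda)$ and clear denominators. This gives a nonzero operator $\sum_a\vartheta_a(\lambda)L^a$, with polynomial $\vartheta_a$, that annihilates every mode. At each $t$, its coefficients belong to $V=\operatorname{span}\{\vartheta_a\}$. By continuity, they are not all zero for $t$ in some subinterval of $I$. ∎

## 4 Lower Bounds on the Number of Adaptive Parameters

It remains to bound the dimension of a supporting space, independently of the order of the relation. We magnify the modes near a distant complex phase, where they become chirps $\exp\sigma(\lambda_kt+\kappa_kt^2/2)$. The same magnification turns $V$ into a space closed under differentiation. Lemma 4.1 then supplies an element of that space with many independent derivatives.

Let $b_q(n)$ be the largest element of

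$$
\{q+1\}\cup\{\ell\le qn:\ \ell\text{ prime}\},
$$

and set $B_q(p)=\prod_{n=1}^pb_q(n)$. Bertrand's postulate gives $b_1(n)\ge(n+1)/2$ and $b_2(n)\ge n+1$. Since $b_2(1)=3$,

$$
B_1(p)\ge 2^{-p}(p+1)!,\qquad B_2(p)\ge\tfrac32\,(p+1)!. \tag{8}
$$

The derivatives of a chirp at the origin are the Hermite polynomials

$$
H_j(x,\kappa)=\partial_t^j\,\mathrm e^{xt+\kappa t^2/2}\big|_{t=0}=\sum_{2s\le j}\binom j{2s}(2s-1)!!\,\kappa^sx^{j-2s}, \tag{9}
$$

where $(-1)!!=1$.

**Lemma 4.1 (Degree of a chirp relation).** *For $q\in\{1,2\}$, $m\ge0$, and $n\ge1$, there is a nonzero polynomial $\Delta_{m,n}(\kappa_1,\dots,\kappa_n)$ with the following property. If $\Delta_{m,n}(\kappa)\ne0$ and a nonzero $f\in\mathbb C[\lambda_1,\dots,\lambda_n]^{m+1}$ satisfies*

$$
\sum_{j=0}^mf_j(\lambda)H_j(\sigma\lambda_k,\sigma\kappa_k)=0,\qquad 1\le k\le n,\ \ \sigma\in S_q, \tag{10}
$$

*then some component of $f$ has degree at least $b_q(n)-1$ in some variable.*

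*Proof.* Modulo an odd prime $\ell$, one has $H_{j+\ell}\equiv x^\ell H_j$. This reduces a relation of arbitrary order to one block of $\ell$ coefficients. If all degrees are at most $\ell-2$, the lowest homogeneous part of that block solves a rational interpolation problem with only the zero solution. The full argument is in Appendix A.1. ∎

**Proposition 4.1 (Dimension of a supporting space).** *Let $\epsilon\ne0$, and let $\omega_1,\dots,\omega_p$ be linearly independent over $\mathbb Q$. If $V$ supports a relation of any order $m$, then $\dim V\ge B_q(p)$.*

*Proof.* **Step 1: complex phases.** Define polynomials $Y_j$ by $\mathscr D^j\mathrm e^{\phi}=Y_j(\dot\phi,\ddot\phi,\dots)\,\mathrm e^\phi$. They have total degree at most $j$ and satisfy

$$
Y_j(\rho x_0,\rho^2x_1,\dots)=\rho^jY_j(x_0,x_1,\dots),\qquad Y_j(x,\kappa,0,\dots)=H_j(x,\kappa). \tag{11}
$$

For $\psi\in(\mathbb C\setminus\{0\})^p$, put

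$$
\alpha_{kn}(\psi)=\tfrac\beta2(\mathrm i\omega_k)^n\big(\psi_k+(-1)^n\psi_k^{-1}\big).
$$

At $\psi_k=\mathrm e^{\mathrm i\omega_kt}$, this is the $n$th derivative of $\beta\cos\omega_kt$. Dividing (7) by $y_{k\sigma}$ therefore gives

$$
\sum_{j=0}^mf_j(\lambda)\,Y_j\big(\sigma(\lambda_k+\alpha_{k0}),\sigma\alpha_{k1},\sigma\alpha_{k2},\dots\big)=0\qquad\text{for all }k,\sigma. \tag{12}
$$

Comparing coefficients in $\lambda$ makes (12) a finite linear system for $f\in V^{m+1}$. Its minors of full column size are Laurent polynomials in $\psi$, and they vanish along an arc of the curve $\psi_k=\mathrm e^{\mathrm i\omega_kt}$. By rational independence, distinct monomials in $\psi$ restrict to exponentials with distinct frequencies. The minors thus vanish identically, and (12) has a nonzero solution in $V^{m+1}$ for every $\psi$.

**Step 2: a translation-invariant limit.** For $\rho>0$ and $c\in\mathbb C^p$, let

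$$
V(\rho,c)=\big\{f(\lambda/\rho-c/\rho^2):f\in V\big\}.
$$

These spaces have dimension $\dim V$ and lie in one finite-dimensional space of polynomials. The exterior product of a transformed basis of $V$ can be written as $\rho^s\Omega(\rho,c)$, where $s\in\mathbb Z$, the map $\Omega$ is polynomial, and $\Omega(0,\cdot)\not\equiv0$.

Put $\kappa_k=\mathrm i\omega_kc_k$. Fix $c$ so that $\Omega(0,c)\ne0$ and, for each $n\le p$, the polynomial $\Delta_{m,n}$ is nonzero on every $n$-element subtuple of $\kappa$. These conditions exclude only finitely many proper algebraic sets.

The Grassmannian is closed in its Plücker embedding. Hence $V(\rho,c')$ converges to a space $W$ of dimension $\dim V$ as $(\rho,c')\to(0,c)$.

For $b\in\mathbb C^p$, the substitution $\lambda\mapsto\lambda+b$ carries $V(\rho,c)$ onto $V(\rho,c-\rho b)$. Both spaces tend to $W$ as $\rho\to0$. Thus $W$ is invariant under translations, and so it is closed under partial differentiation.

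**Step 3: a chirp relation in the limit.** Since $\beta\ne0$, we can choose $\psi_k(\rho)$ with $|\psi_k|\ge1$ and $\alpha_{k0}=c_k/\rho^2$. Then $\frac\beta2\rho^2\psi_k\to c_k$ as $\rho\to0$. Consequently,

$$
\rho^2\alpha_{k1}\to\kappa_k,\qquad \rho^{n+1}\alpha_{kn}\to0\quad(n\ge2).
$$

Take a nonzero solution $f$ of (12) at $\psi(\rho)$, and set $f_j^\rho(\lambda)=\rho^{-j}f_j(\lambda/\rho-c/\rho^2)$. Then $f^\rho\in V(\rho,c)^{m+1}$, and (11) gives

$$
\sum_{j=0}^mf^\rho_j(\lambda)\,Y_j\big(\sigma\lambda_k,\sigma\rho^2\alpha_{k1},\sigma\rho^3\alpha_{k2},\dots\big)=0 .
$$

Scale $f^\rho$ to unit norm and take a convergent subsequence as $\rho\to0$. The limit is a nonzero $f\in W^{m+1}$ that satisfies (10) with $n=p$.

**Step 4: counting derivatives.** By Lemma 4.1, the vector $f$ has degree at least $b_q(p)-1$ in some variable $\lambda_{k_p}$. Take its coefficient at the highest power of that variable. For $k\ne k_p$, the Hermite factors in (10) do not involve $\lambda_{k_p}$. This coefficient is therefore a nonzero solution of (10) in the other $p-1$ variables.

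Repeating the argument produces an ordering $k_p,\dots,k_1$ of the variables. In the corresponding lexicographic order, some component $f_j\in W$ has a leading monomial $\lambda^a$ with

$$
a_{k_n}\ge b_q(n)-1,\qquad 1\le n\le p .
$$

The derivatives $\partial_\lambda^{a'}f_j$ with $0\le a'\le a$ belong to $W$. Their leading monomials $\lambda^{a-a'}$ are distinct, so they are linearly independent. Hence

$$
\dim V=\dim W\ge\prod_k(a_k+1)\ge B_q(p).\qquad∎
$$

**Remark 4.1.** Three classical ideas enter this proof. The congruence behind Lemma 4.1 goes back to Carlitz [14]. Step 2 is a version of the fact that the fundamental forms of a variety at a general point are closed under differentiation [15]. Counting independent partial derivatives is a standard method in algebraic complexity [16].

**Theorem 4.1 (Factorial lower bound).** *Let $\epsilon\ne0$, and let $\omega_1,\dots,\omega_p$ be linearly independent over $\mathbb Q$. Consider an affine internal model of any order with $N+1<B_q(p)$. For almost every $\mu\in\mathcal P$, it regulates no active solution of $\Sigma_q$. In particular,*

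$$
N_1^\star\ge2^{-p}(p+1)!-1,\qquad N_2^\star\ge(p+1)! .
$$

*Proof.* Otherwise Proposition 3.2 gives a supporting space of dimension less than $B_q(p)$, contrary to Proposition 4.1. The two inequalities follow from (8). ∎

**Remark 4.2.** The bound depends neither on the ripple depth nor on the size of $\mathcal P$. Better prior knowledge of $\mu$ does not reduce it, as long as the uncertainty set has positive volume. Nor does a favorable controller initialization, since Definition 2.2 concerns individual solutions.

## 5 Constructive Designs With Affine and Nonlinear Readouts

### 5.1 An Affine Design of Matching Growth

**Theorem 5.1 (Upper bounds).** *In each of the following cases, an error-feedback controller built on an affine internal model with $N$ parameters makes all solutions bounded and regulated, for every $\mu\in\mathcal P$:*

*(i) $\epsilon=0$, with $N=0$ for $\Sigma_1$ and $N=p$ for $\Sigma_2$;*

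*(ii) $|\epsilon|\le\epsilon_0$, with $N+1\le(4p)^p$ for either system, where $\epsilon_0>0$ depends on $\mathcal P$ and $\omega$.*

*Consequently, for $0<|\epsilon|\le\epsilon_0$ and rationally independent rates,*

$$
(p/6)^p\le B_q(p)\le N_q^\star+1\le(4p)^p .
$$

*Proof.* Let $\epsilon=0$. In $\Sigma_1$, the derivative $\dot u^\star$ decays exponentially. In $\Sigma_2$, one has $\prod_k(\mathscr D^2+\mu_k^2)u^\star=0$. Proposition 2.1 gives (i).

For (ii), let $m=\dim x_g\le2p$ and define $R_{j+1}=\dot R_j+R_jA_g$. Then $u^{\star(j)}=R_jx_g$, so

$$
\det\begin{bmatrix}R_0&u^\star\\ \vdots&\vdots\\ R_m&u^{\star(m)}\end{bmatrix}=0. \tag{13}
$$

The coefficient of $u^{\star(m)}$ is $\det\operatorname{col}(R_0,\dots,R_{m-1})$. At $\epsilon=0$, this is the observability determinant of (3).

At $\epsilon=0$, the generator has distinct eigenvalues, and its output is nonzero on each eigenvector. For the zero eigenvalue in $\Sigma_1$, that output is $-\sum_k1/\mu_k$; the other cases are immediate. The determinant is therefore nonzero, with constant sign, on $\mathcal P$.

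For general $\epsilon$, the determinant is a polynomial in $\epsilon$ whose coefficients are bounded in $(t,\mu)$. It stays bounded away from zero for small $|\epsilon|$, and we may take it positive.

In both systems, $\mu_k$ occurs in at most two columns of $R_j$, the same two for all $j$, and with degree at most $j$. Each coefficient in (13) thus has degree at most $2m-1\le4p-1$ in each $\mu_k$. Taking the nonconstant monomials as parameters, Proposition 2.1 gives (ii).

The final inequalities follow from Theorem 4.1, (8), and $p!\ge(p/3)^p$. ∎

### 5.2 A Nonlinear Design of Linear Order

The next result shows that the factorial cost belongs to the affine architecture. Its proof follows the established nonlinear Luenberger method [13], [17]. Nonadaptive internal models for unmodulated sinusoids were given in [18].

**Theorem 5.2 (Nonlinear readout).** *Fix $0<w_-<w_+$. For all sufficiently small $|\epsilon|$, there are a globally Lipschitz function $\gamma$ and a gain $k_0$ such that the controller*

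$$
\dot\zeta=F\zeta+Gu,\qquad u=\gamma(t,\zeta)-k_0e,\qquad F=-\operatorname{diag}(1,\dots,4p),\quad G=\operatorname{col}(1,\dots,1),
$$

*applied to $\Sigma_2$ gives bounded solutions with $e\to0$ exponentially. This holds for all $\mu\in\mathcal P$, all $\xi(0)$ and $\zeta(0)$, and all $w(0)$ with $w_-\le|w_k(0)|\le w_+$.*

*Proof.* Without ripple, the steady state of the filter determines $(\mu,w)$ in a Lipschitz manner. This property survives a small ripple and defines $\gamma$. Appendix A.2 gives the details. ∎

**Remark 5.1.** All solutions covered by Theorem 5.2 are active, so Theorem 4.1 applies to the same initial set. For small nonzero ripples with rationally independent rates, one regulation task therefore requires at least $(p+1)!$ parameters with an affine readout, and at most $4p$ states with a nonlinear one.

## 6 Illustrative Examples

### 6.1 Rationally Independent Ripples

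The table evaluates the lower bound $B_q(p)-1$ and compares it with the sufficient sizes in Theorems 5.1(i) and 5.2.

| $p$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\Sigma_1$, $\epsilon=0$: parameters sufficient | 0 | 0 | 0 | 0 | 0 |
| $\Sigma_1$, $\epsilon\ne0$: parameters necessary | 1 | 3 | 11 | 179 | 2,160,899 |
| $\Sigma_2$, $\epsilon=0$: parameters sufficient | 1 | 2 | 3 | 5 | 10 |
| $\Sigma_2$, $\epsilon\ne0$: parameters necessary | 2 | 8 | 44 | 2,204 | 1,324,007,684 |
| $\Sigma_2$, small $\epsilon$: states with a nonlinear readout | 4 | 8 | 12 | 20 | 40 |

### 6.2 Periodic Ripples

The independence hypothesis cannot simply be dropped. Suppose that all rates are integers not exceeding $M$ and that $|\epsilon|\le\epsilon_0$. The entries of $R_j$ are then trigonometric polynomials of degree at most $jM$. Each of the $m+1$ coefficients in (13) has at most $Mm(m+1)+1$ real Fourier coefficients. Using these as the parameters in Proposition 2.1 gives $N=O(Mp^3)$.

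With widely spaced harmonics, a factorial bound on the total size returns. Let $\epsilon\ne0$, $B=B_q(p)$, $M=2B^5$, and $\omega_k=M^{k-1}$. The system is $2\pi$-periodic, yet every affine internal model that regulates an active solution on a nonnull set of $\mu$ satisfies

$$
\max\{\nu,\ N+1\}\ge B_q(p).
$$

To see this, suppose that $\nu<B$ and $N+1<B$. Then $m<B^2$ in Proposition 3.2, and system (12) has fewer than $B^3$ unknowns. Its minors contain only monomials $\psi^n$ with all $|n_k|<B^5$. The frequencies $\sum_kn_kM^{k-1}$ of these monomials are distinct. This is the only consequence of rational independence used in Proposition 4.1, whose proof now gives the contradiction $N+1\ge B$.

## 7 Conclusion

For two elementary LTV systems with $p$ unknown constants and small, rationally independent ripples, exact regulation by an affine internal model takes $p^p\mathrm e^{O(p)}$ adjustable parameters. Without ripple, at most $p$ are needed. Neither a longer filter nor another parameterization avoids this growth, whereas a nonlinear readout does so for the oscillator system with amplitudes in a compact positive range.

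The lower bound does not address approximate regulation or general filters that depend on the estimates. The exponential factor between the two bounds is also left undetermined.

## Appendix A Proofs of the Main Results

### A.1 Proof of Lemma 4.1

Write $b=b_q(n)$. Restricted to vectors of degree at most $b-2$ in each variable, (10) is a finite linear system with a matrix over $\mathbb Z[\kappa]$. It suffices to find a homomorphism from $\mathbb Z[\kappa]$ to a field over which this system has only the zero solution. Some minor of full column size is then a nonzero polynomial, and it serves as $\Delta_{m,n}$.

If $b=q+1$, set $\kappa=0$ and work over $\mathbb C$. Then (10) says that $\sum_jf_j(\lambda)x^j$ is divisible by $\prod_{\sigma\in S_q}(x-\sigma\lambda_1)$. This product has degree $q>b-2$ in $\lambda_1$, so $f=0$.

Otherwise $b$ is an odd prime $\ell=2r+1\le qn$. Work over $\mathbb K=\mathbb F_\ell(\kappa_1,\dots,\kappa_n)$, with the $\kappa_k$ as indeterminates. Suppose that $f\ne0$ solves (10) and has degree at most $\ell-2$ in each variable. Put $f_j=0$ for $j>m$.

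*Reduction to one block.* By (9), $H_\ell=x^\ell$ in characteristic $\ell$. The recurrence $H_{j+1}=xH_j+j\kappa H_{j-1}$ gives $H_{\ell+1}=x^\ell H_1$. Since the recurrence has period $\ell$ in $j$, induction yields

$$
H_{j+\ell}=x^\ell H_j,\qquad j\ge0. \tag{14}
$$

If $f_0=\dots=f_{\ell-1}=0$, then (14) shows that $(f_{j+\ell})_{j\ge0}$ also solves (10). We may therefore assume that $f_0,\dots,f_{\ell-1}$ are not all zero. Using (14) again,

$$
\sum_{j<\ell}f_j(\lambda)H_j(\sigma\lambda_k,\sigma\kappa_k)\equiv0\pmod{\lambda_k^\ell}. \tag{15}
$$

*The lowest homogeneous part.* By (9),

$$
H_{2s}=(2s-1)!!\,\kappa^s+O(x^2),\qquad H_{2s+1}=(2s+1)!!\,\kappa^sx+O(x^3).
$$

For indices below $\ell$, these double factorials are nonzero in $\mathbb K$.

Give a monomial of $f_j$ a weight equal to its total degree if $j$ is even, and to its total degree plus one if $j$ is odd. Let $\delta$ be the least weight occurring in $f_0,\dots,f_{\ell-1}$, and let $\bar f_j$ be the part of $f_j$ of weight $\delta$. Define

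$$
A(X)=\sum_{s=0}^{r}(2s-1)!!\,\bar f_{2s}X^s,\qquad C(X)=\sum_{s=0}^{r-1}(2s+1)!!\,\bar f_{2s+1}X^s .
$$

These polynomials are not both zero.

The homogeneous part of degree $\delta$ of the sum in (15) is $A(\sigma\kappa_k)+\sigma\lambda_kC(\sigma\kappa_k)$. It is divisible by $\lambda_k^\ell$, and its degree in $\lambda_k$ is at most $\ell-1$. Therefore

$$
A(\sigma\kappa_k)+\sigma\lambda_kC(\sigma\kappa_k)=0,\qquad 1\le k\le n,\ \ \sigma\in S_q. \tag{16}
$$

*The interpolation problem.* Regard (16) as a linear system for the $\ell$ coefficients of $A$ and $C$, with a matrix over $\mathbb K[\lambda]$. We claim that this matrix has full column rank. It is enough to check this at one value of $\lambda$.

Let $\tau=r$ if $q=1$, and let $\tau$ be the odd member of $\{r,r+1\}$ if $q=2$. Specialize the matrix at $\lambda_k=\kappa_k^{-\tau}$, so that $\sigma\lambda_k=(\sigma\kappa_k)^{-\tau}$ for $\sigma\in S_q$.

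If $(\tilde A,\tilde C)$ lies in the specialized kernel, then $X^\tau\tilde A(X)+\tilde C(X)$ vanishes at the $qn$ distinct points $\sigma\kappa_k$. For $q=1$, its degree is at most $2r<n$. For $q=2$, its degree is at most $2r+1<2n$, because $\ell$ is odd and $\ell\le2n$. The polynomial is thus zero. Since $\deg\tilde C<\tau$, both $\tilde A$ and $\tilde C$ vanish.

This proves the claim. Hence (16) forces $A=C=0$, a contradiction. ∎

### A.2 Proof of Theorem 5.2

Let $\mathcal K$ be the compact set of pairs $v=(\mu,w)$ with $\mu\in\mathcal P$ and $w_-\le|w_k|\le w_+$. It is invariant under the exosystem. Define

$$
Z_\epsilon(t,v)=-\int_0^\infty\mathrm e^{F\tau}G\sum_k\operatorname{Re}\Big[w_k\,\mathrm e^{-\mathrm i\mu_k\tau}\,\frac{g_k(t-\tau)}{g_k(t)}\Big]d\tau .
$$

Along exosystem solutions, $\dot Z_\epsilon=FZ_\epsilon+Gu^\star$.

At $\epsilon=0$, the entries of $Z_0(v)$ are the values at $s=1,\dots,4p$ of

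$$
\mathcal R_v(s)=-\frac12\sum_k\Big(\frac{w_k}{s+\mathrm i\mu_k}+\frac{\overline{w_k}}{s-\mathrm i\mu_k}\Big).
$$

A difference of two such functions is strictly proper, with a denominator of degree at most $4p$. The same holds for a directional derivative in $v$. Either one vanishes identically if it vanishes at $4p$ points.

On $\mathcal K$, the poles and residues of $\mathcal R_v$ determine $v$. If a directional derivative vanishes, its double poles show that the variation of $\mu$ is zero, and its simple poles then show the same for $w$. Thus $Z_0$ is injective on $\mathcal K$ and has injective differential there. By compactness, there is $c_0>0$ with

$$
\|Z_0(v)-Z_0(v')\|\ge2c_0\|v-v'\|,\qquad v,v'\in\mathcal K .
$$

The derivative of $Z_\epsilon-Z_0$ in $v$ is $O(\epsilon)$ on the convex hull of $\mathcal K$, uniformly in $t$. For small $|\epsilon|$, the same lower bound therefore holds for $Z_\epsilon(t,\cdot)$, with $c_0$ in place of $2c_0$. Since $\partial_tZ_\epsilon$ is bounded, the formula

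$$
\gamma\big(t,Z_\epsilon(t,v)\big)=-\sum_k\operatorname{Re}w_k,\qquad v\in\mathcal K,
$$

defines a Lipschitz function. Extend it to $\mathbb R^{1+4p}$ by McShane's theorem [19], which preserves the Lipschitz constant of a real-valued function.

In closed loop, $\eta=\zeta-Z_\epsilon-Ge$ satisfies

$$
\dot\eta=F\eta+FGe,\qquad \dot e=-k_0e+\gamma(t,Z_\epsilon+\eta+Ge)-\gamma(t,Z_\epsilon).
$$

For a constant $C_1$ independent of $k_0$, it follows that

$$
\tfrac12\tfrac{d}{dt}\big(\|\eta\|^2+e^2\big)\le-\|\eta\|^2+C_1\|\eta\||e|-(k_0-C_1)e^2 .
$$

If $k_0>C_1+C_1^2/2$, both $\eta$ and $e$ decay exponentially. Since $Z_\epsilon$ and $w$ are bounded, so are all closed-loop signals. ∎
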